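# CONVERGENCE OF FREE BOUNDARIES AND POLICIES IN A NUMERICAL SCHEME FOR SINGULAR CONTROL OF A PORTFOLIO WITH TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budhiraja and Ross proved that the value functions of a Markov chain approximation converge in the problem of optimal consumption with one stock and proportional transaction costs. We prove that the policies computed by their scheme converge as well. As they do, we assume that the value function is finite and continuous. The utility function need be neither concave nor homothetic, but its concave envelope must be strictly increasing and differentiable and must satisfy the Inada conditions. Along any sequence of approximations whose values converge locally uniformly, the following hold on compact subsets of the interior of the solvency region. Every difference quotient used by the scheme converges uniformly to the corresponding derivative of the value function. Outside any neighborhood of two continuous curves, the scheme eventually makes exactly the right choice between buying, selling and not trading at every grid point, and the numerical free boundaries converge to these curves. Moreover, the computed policy is asymptotically optimal when it is used in the continuous time market. No rate of convergence is assumed or obtained.

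**Key words.** singular control, Markov chain approximation, free boundary, convergence of policies, transaction costs, smooth fit

**AMS subject classifications.** 93E20, 49M25, 35R35, 91G10

## 1. Introduction.

The solution of a singular stochastic control problem is usually described by a partition of the state space. In one part the controller lets the state diffuse, and in the others it pushes the state instantaneously in prescribed directions. The interfaces, or free boundaries, are seldom explicit, and a standard way to locate them is the Markov chain approximation method [13, 14]. One replaces the diffusion by a controlled chain on a grid, solves the resulting Markov decision problem (MDP), and marks each grid point with its optimal action. The convergence theorems for the method concern the value function. They do not say that the resulting picture is correct, although the picture is often the purpose of the computation.

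We prove that it is correct for the portfolio problem and the scheme of Budhiraja and Ross [5]. An investor divides wealth between a bank account and a stock, pays a proportional fee on each trade, and must remain solvent. The objective is to maximize $\mathbb E\int_0^\infty e^{-\beta t}f(C(t))dt$, where $C$ is the rate of consumption.

For power and logarithmic $f$, scaling reduces the Hamilton–Jacobi–Bellman (HJB) equation to one variable. Davis and Norman [8] and Shreve and Soner [18] showed that the no-transaction region is then a wedge; see [11] for a recent treatment that also rests on scaling. For other utilities the problem is two-dimensional and degenerate. Tourin and Zariphopoulou [20] studied it through viscosity solutions and computed no-transaction regions by finite differences. Budhiraja and Ross proved convergence of the values of a Markov chain scheme for continuous $f\ge0$ with $f(0)=0$, assuming that the value function is finite and continuous. They also plotted a numerical no-transaction region [5, Figure 2], whose convergence is not covered by their theorem.

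Two kinds of related results are available. The first concerns controls as processes, or their payoffs. Examples are the stability of optimal trading strategies under convergence of markets [3], the approximation of a singular control problem driven by Hawkes processes [1], and near optimality of policies from finite models of controlled diffusions [16]. Such results do not identify the optimal action at each grid point. The second kind concerns free boundaries of discretized obstacle and stopping problems [4, 15], where the constraint is on the value itself. In singular control it is on the gradient. We know of no earlier convergence theorem for the action regions of a Markov chain scheme in a degenerate singular control problem such as this one.

Our main result, Theorem 5.4, says that the difference quotients, the action regions and the free boundaries of the scheme converge locally, and that its consumption rates asymptotically maximize the Hamiltonian. Theorem 6.1 says that an investor who follows the computed table of actions in the original market obtains the optimal utility in the limit. Both hold along any sequence of approximations whose values converge locally uniformly. We add one assumption to those of [5]: the concave envelope of $f$ is strictly increasing and differentiable and satisfies the Inada conditions. This allows nonconcave utilities and includes the example computed in [5].

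The main difficulty is one of scale. On a grid of mesh $h$, the payoffs of competing actions differ by amounts of order $h$ or $h^2$, whereas the error in the value is only assumed to be $o(1)$. The discrete value function is not known to be concave, and the bank account carries no noise in the limit. We proceed in three stages. First, the trading steps of [5] confine the discrete gradient to a cone, and this gives convergence of the difference quotients in the stock variable. Next, we treat the bank variable by applying the maximum principle to the sum of a difference quotient and a large multiple of the error, in the manner of Bernstein's method. Strict convexity of the consumption Hamiltonian replaces ellipticity here. Finally, the loss from one trading step satisfies a strict difference inequality wherever the scheme declines to trade inside a true trading region. This excludes even a single misclassified point. The last stage adapts the nondegeneracy argument for obstacle problems [4] and the device of differentiating the HJB equation along a control direction [19, 7].

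These arguments need regularity of the limit problem, which is stated in Theorem 2.4. Chen and Qian [6] obtain stronger regularity for concave solutions of uniformly elliptic equations, and [10] proves smooth fit in a different degenerate model. Neither covers our equation, so we give a proof.

Section 2 formulates the problem and section 3 describes the MDP. First differences are treated in section 4 and the main theorem in section 5. Section 6 concerns the use of the computed policy. Section 7 proves Theorem 2.4, and the appendix proves some preliminary facts.

We write $z=(x,y)$, $e_1=(1,0)$ and $e_2=(0,1)$. A line is called vertical if it is parallel to $e_2$. The positive and negative parts of a number $x$ are $x^\pm$.

## 2. Consumption and investment with proportional transaction costs.

Fix $b>r>0$, $\sigma,\beta,\lambda>0$ and $\mu\in(0,1)$. Put
$$k_1=1+\lambda,\quad k_2=1-\mu,\quad v_1=(-k_1,1),\quad v_2=(k_2,-1),\quad w_i(z)=x+k_iy.$$
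The solvency region is $\mathbb S=\{w_1\ge0,\ w_2\ge0\}$. Its interior is $\mathbb S^o$, and $\mathbb S^+=\mathbb S^o\cap\{y>0\}$. Note that $-v_i\in\mathbb S$ and $w_i(v_i)=0$.

A probability system is a filtered probability space satisfying the usual hypotheses, together with a Brownian motion $W$ for its filtration. A control $U=(C,M,N)$ consists of a progressively measurable, locally integrable $C\ge0$ and adapted, nondecreasing, right-continuous $M,N$ that vanish at time $0-$. The state $Z=(X,Y)$ solves
$$dX=(rX-C)dt-k_1dM+k_2dN,\qquad dY=bYdt+\sigma YdW+dM-dN, \tag{1}$$
with $Z(0-)=z$. The control is admissible if $Z$ stays in $\mathbb S$. Let
$$J(z,U)=\mathbb E\int_0^\infty e^{-\beta t}f(C(t))dt,\qquad V(z)=\sup J(z,U), \tag{2}$$
where the supremum is over all systems and admissible controls. In [5] the problem is written with an exit time and an integrability condition on $C$. Liquidating at the exit time and truncating $C$ shows that the value is the same.

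The following conditions hold throughout. The first is the standing assumption of [5].

**CONDITION 2.1.** *$V$ is finite and continuous on $\mathbb S$.*

**CONDITION 2.2.** *The function $f:[0,\infty)\to[0,\infty)$ is continuous and $f(0)=0$. Its least concave majorant $F$ is finite and is differentiable on $(0,\infty)$, with $F'>0$, $F'(0+)=\infty$ and $F'(\infty)=0$.*

For $q>0$ and $c\ge0$ set
$$\tilde f(q)=\max_{c\ge0}(f(c)-qc),\qquad G(c,q)=\tilde f(q)+qc-f(c)\ge0 .$$
Replacing $f$ by $F$ does not change $\tilde f$. By Condition 2.2, no $c$ is a maximizer for two different values of $q$, so $\tilde f$ is strictly convex. Also,
$$G(c,q)+G(c,q')\ge\tilde f(q)+\tilde f(q')-2\tilde f\big(\tfrac{q+q'}2\big). \tag{3}$$

Let $H(t)=\exp(-rt-\vartheta W(t)-\vartheta^2t/2)$, where $\vartheta=(b-r)/\sigma$. For an admissible control and $k\in[k_2,k_1]$, Itô's formula shows that
$$H(t)(X(t)+kY(t))+\int_{[0,t]}H\,\big(C\,ds+(k_1-k)dM+(k-k_2)dN\big) \tag{4}$$
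is a nonnegative local martingale starting from $x+ky$. Hence no consumption is possible after $Z$ or its left limit reaches $\partial\mathbb S$, and $V=0$ there. The next lemma is proved in the appendix.

**LEMMA 2.3.**

1. *$V$ is unchanged if $f$ is replaced by $F$. It is concave, positive on $\mathbb S^o$, and satisfies $V(z+z')\ge V(z)$ for $z,z'\in\mathbb S$.*
2. *For an admissible control and a bounded stopping time $\theta$,*
$$\mathbb E\Big[\int_\theta^\infty e^{-\beta t}F(C)dt\,\Big|\,\mathcal F_\theta\Big]\le e^{-\beta\theta}V(Z(\theta)).$$
*For each $\epsilon>0$, some continuation from $Z(\theta)$ attains this bound within $\epsilon$.*
3. *For a fixed system and initial state, the processes $F(C)$ arising from admissible controls are uniformly integrable under $\nu=e^{-\beta t}dt\otimes\mathbb P$.*
4. *For each $z\in\mathbb S^o$, the problem with utility $F$ has an optimal control adapted to the Brownian filtration.*

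We call a control as in part 4 $F$-optimal. Part 2 gives
$$V(z)\ge\mathbb E\Big[\int_0^\theta e^{-\beta t}F(C)dt+e^{-\beta\theta}V(Z(\theta))\Big], \tag{5}$$
with equality for an $F$-optimal control.

**The free boundaries.** Put $\alpha=\alpha(y)=\sigma^2y^2/2$ and
$$\mathcal H\psi=\alpha\psi_{yy}+by\psi_y+rx\psi_x+\tilde f(\psi_x)-\beta\psi. \tag{6}$$
The marginal loss from trade $i$ is $D_i=-v_i\cdot\nabla V$, and the HJB equation is $\max\{\mathcal HV,-D_1,-D_2\}=0$. The buy, sell and no-transaction regions are the following subsets of $\mathbb S^o$:
$$\mathcal R_1=\{D_1=0\},\qquad\mathcal R_2=\{D_2=0\},\qquad\mathcal R_0=\{D_1>0,\ D_2>0\}.$$
A nonempty set $\mathcal R_i\cap\{w_i=w\}$ is called a *face*. Let $\kappa=\beta V-rz\cdot\nabla V-\tilde f(V_x)$. On $\mathbb S^+$ define
$$a=\frac{(b-r)yV_y-\kappa}{\alpha},\qquad s_i=(-1)^{i-1}\Big(\frac{2\kappa}{y}-(b-r)V_y\Big), \tag{7}$$
so that $\mathcal HV=\alpha(V_{yy}+a)$. The following theorem, proved in section 7, justifies these definitions.

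**THEOREM 2.4.**

1. *$V\in C^1(\mathbb S^o)$, and $V_{yy}$ exists and is continuous on $\mathbb S^o$. Moreover $V_x>0$, $D_i\ge0$ and $\kappa>0$.*
2. *There are continuous functions $g_1:(0,\infty)\to(0,\infty)$ and $g_2:(0,\infty)\to(0,\infty]$ such that $\mathcal R_1=\{y\le g_1(w_1)\}$ and $\mathcal R_2=\{y\ge g_2(w_2)\}$. The functions $V$, $\nabla V$ and $V_{yy}$ are constant on each face.*
3. *$\mathcal HV=0$ on $\mathcal R_0$ and $\mathcal HV<0$ in the interior of $\mathcal R_i$, $i=1,2$. Also $s_i>0$ at interior points of $\mathcal R_i$ with $y>0$.*

Since $V_x>0$, the regions $\mathcal R_1$ and $\mathcal R_2$ are disjoint. The curve $\Gamma_i=\{y=g_i(w_i)\}\subset\mathbb S^+$ is the common boundary of $\mathcal R_i$ and $\mathcal R_0$ in $\mathbb S^o$. Each face is a half-line $\{\bar z-tv_i:t\ge0\}$ with endpoint $\bar z\in\Gamma_i$, and its other points are interior to $\mathcal R_i$.

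## 3. The approximating Markov decision problem.

The chain of [5, section 3] moves on $h\mathbb Z^2$. It is stopped within distance $O(h)$ of $\partial\mathbb S$ and reflected when a coordinate exceeds $\ell$. Consumption rates are restricted to $[0,p]$. At the remaining states, which we call regular, three kinds of step are available.

Purchase and sale steps take no time and have transition operators
$$\begin{aligned}T_1u(x,y)&=\tfrac{\lambda}{1+\lambda}u(x-h,y)+\tfrac1{1+\lambda}u(x-h,y+h),\\ T_2u(x,y)&=\mu\, u(x,y-h)+(1-\mu)u(x+h,y-h).\end{aligned} \tag{8}$$
Their mean displacements are $m_ihv_i$, where $m_1=1/k_1$ and $m_2=1$.

Let $\delta_x^\pm,\delta_y^\pm$ be the forward and backward difference quotients, and let $\delta_y^2=\delta_y^+\delta_y^-$. A diffusion step with consumption rate $c$ lasts for time
$$\Delta=h^2/(hr|x|+hp+hb|y|+\sigma^2y^2)$$
and earns $f(c)(1-e^{-\beta\Delta})/\beta$. Its transition operator is $1+\Delta A^c$, where
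$$A^cu=\alpha\delta_y^2u+by^+\delta_y^+u-by^-\delta_y^-u+rx^+\delta_x^+u-(rx^-+c)\delta_x^-u. \tag{9}$$
Both $A^cu$ and $(T_i-1)u$ are nonpositive at a local maximum of $u$ on the grid.

Put $\omega=(e^{\beta\Delta}-1)/(\beta\Delta)$. At regular states, the dynamic programming equation for the value function $u$ of the MDP can be written as
$$\max\Big\{\max_{0\le c\le p}\big[A^cu+\omega(f(c)-\beta u)\big],\ T_1u-u,\ T_2u-u\Big\}=0. \tag{10}$$
An action is *optimal* at a grid point if it attains this maximum.

From (8),
$$\begin{aligned}(T_1-1)u(z)&=m_1h\,(\delta_y^+u-k_1\delta_x^+u)(z-he_1),\\ (T_2-1)u(z)&=m_2h\,(k_2\delta_x^+u-\delta_y^+u)(z-he_2).\end{aligned} \tag{11}$$
Since $k_2<k_1$, it follows that at states whose neighbors are regular,
$$0\le k_2\delta_x^+u\le\delta_y^+u\le k_1\delta_x^+u. \tag{12}$$

**Convergence of the values.** Let $V_p$ be the continuous time value with consumption bounded by $p$, and let $V_{\ell,p}$ be the value when reflection at $\ell$ is also imposed. Propositions 2.2 and 2.4 of [5] state that $V_p\to V$ as $p\to\infty$ and $V_{\ell,p}\to V_p$ as $\ell\to\infty$, uniformly on compact sets. Propositions 5.8 and 5.11 there state that the value of the MDP at $z_h$ tends to $V_{\ell,p}(z)$ if $h\to0$ and $z_h\to z$.

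Hence there are sequences $h_n\to0$, $\ell_n\to\infty$, $p_n\to\infty$ for which the value functions $V_n$ of the MDP satisfy
$$\max_{K\cap h_n\mathbb Z^2}|V_n-V|\to0\quad\text{for every compact }K\subset\mathbb S^o. \tag{13}$$
We fix any such sequence and write $u=V_n$ and $h=h_n$. Only (10) and (13) will be used. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ and are uniform over the grid points of the compact set under consideration. Note that $\omega=1+o(1)$ everywhere, and $\omega=1+O(h^2)$ on compact subsets of $\mathbb S^+$.

## 4. Convergence of the first differences.

All statements in this section hold on compact subsets of $\mathbb S^+$.

**LEMMA 4.1.** *$\delta_y^\pm u=V_y+o(1)$.*

*Proof.* Take $c=0$ in (10) and use (12). This gives
$$\alpha\delta_y^2u(x,y)\le\omega\beta u(x,y)+(rx^-/k_2)\,\delta_y^+u(x-h,y).$$
When we sum along a short vertical segment, the last term telescopes. By (13) and the local Lipschitz continuity of $V$,
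$$\delta_y^+u(x,y)-\delta_y^+u(x,y')\le O(y-y')+o(1),\qquad y'<y.$$
Let $t$ be a small multiple of $h$. Averaging over segments of length $t$ below and above $y$ gives
$$\frac{u(x,y+t)-u(x,y)}t-O(t)-o(1)\le\delta_y^+u(x,y)\le\frac{u(x,y)-u(x,y-t)}t+O(t)+o(1).$$
Let $n\to\infty$ with $t$ tending to a positive limit, and then send that limit to zero. The result follows because $V\in C^1$. ∎

By (12), $\delta_x^\pm u$ therefore stays in a compact subset of $(0,\infty)$. Since $f(c)/c\to0$ as $c\to\infty$, the maximizing rates in (10) are bounded, and for large $n$ the cap $p$ is inactive. Consequently
$$A^cu+f(c)-\beta u+G(c,\delta_x^-u)\le O(h^2), \tag{14}$$
where the left side does not depend on $c$. If diffusion with rate $c$ is optimal, then also
$$A^cu+f(c)-\beta u=O(h^2). \tag{15}$$

**LEMMA 4.2.**

1. *Where diffusion with rate $c$ is optimal, $G(c,\delta_x^-u)=O(h^2)$ and $A^c(u-V)\ge G(c,V_x)-o(1)$.*
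2. *Where trade $i$ is optimal, $(T_i-1)(u-V)\ge m_ihD_i$ and*
$$\delta_x^-u-o(1)\le V_y/k_i\le\delta_x^+u+o(1).$$

*Proof.* The first assertion follows from (14) and (15). By Theorem 2.4,
$$A^cV=\mathcal HV+\beta V-f(c)-G(c,V_x)+o(1)$$
and $\mathcal HV\le0$. Comparing with (15) completes part 1.

In part 2 we have $T_iu=u$, while concavity gives $(T_i-1)V\le-m_ihD_i$. For a purchase, (11) gives $k_1\delta_x^-u(z)=\delta_y^+u(z-he_1)$, and (12) gives $k_1\delta_x^+u\ge\delta_y^+u$. Lemma 4.1 then yields both bounds.

For a sale, the upper bound on $\delta_x^-u$ follows from (12). By (11), $k_2\delta_x^+u(z-he_2)=V_y+o(1)$. Finally,
$$\delta_x^+u(z)-\delta_x^+u(z-he_2)=\delta_y^-u(z+he_1)-\delta_y^-u(z)=o(1).\qquad∎$$

**PROPOSITION 4.3.** *$\delta_x^\pm u=V_x+o(1)$.*

*Proof.* Fix $e\in\{e_1,-e_1\}$ and put $\xi(z)=(u(z)-u(z+he))/h$. Thus $\xi=-\delta_x^+u$ in the first case and $\xi=\delta_x^-u$ in the second. It suffices to prove
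$$\limsup\xi(z_n)\le-e\cdot\nabla V(z_0)$$
for grid points $z_n\to z_0\in\mathbb S^+$.

For constants $\Lambda,\Lambda'\ge1$, let $z^*$ maximize
$$\Psi(z)=\xi(z)+\Lambda'(u-V)(z)-\Lambda|z-z_0|^2$$
over the grid points of a fixed closed disc in $\mathbb S^+$ centered at $z_0$. Below, the constants in $O(\cdot)$ do not depend on $\Lambda$ or $\Lambda'$. Comparison with $z_n$ gives
$$\xi(z_n)\le\xi(z^*)+o(1),\qquad|z^*-z_0|^2\le O(1/\Lambda)+o(1). \tag{16}$$
For large $\Lambda$, the neighbors of $z^*$ thus lie in the disc.

Suppose that trade $i$ is optimal at $z^*$. Then $T_iu=u$ at $z^*$ and $T_iu\le u$ at $z^*+he$, so $T_i\xi\ge\xi$ at $z^*$. By Lemma 4.2,
$$0\ge(T_i-1)\Psi(z^*)\ge\Lambda'm_ihD_i(z^*)-O(\Lambda h).$$
Hence $V_y/k_i=V_x+O(\Lambda/\Lambda')$ at $z^*$. The same lemma now gives
$$\xi(z^*)\le-e\cdot\nabla V(z^*)+O(\Lambda/\Lambda')+o(1).$$

Suppose instead that diffusion with rate $c$ is optimal at $z^*$. Subtract (14) at $z^*+he$ from (15) at $z^*$. The coefficients of the $y$-differences in (9) do not depend on $x$. The other coefficients are Lipschitz, and the first differences of $u$ are bounded. Therefore
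$$A^c\xi(z^*)\ge h^{-1}G\big(c,\delta_x^-u(z^*+he)\big)-O(1).$$
Since $A^c\Psi(z^*)\le0$, Lemma 4.2 gives
$$h^{-1}G\big(c,\delta_x^-u(z^*+he)\big)+\Lambda'G(c,V_x(z^*))\le O(\Lambda)+o(1). \tag{17}$$
We claim that $G(c,|\xi(z^*)|)=o(1)$. For $e=e_1$ this follows from (17), since $|\xi(z^*)|=\delta_x^-u(z^*+he)$. For $e=-e_1$ it is part 1 of Lemma 4.2. Also $G(c,V_x(z^*))\le O(\Lambda/\Lambda')+o(1)$. By (3) and the strict convexity of $\tilde f$, the difference $|\xi(z^*)|-V_x(z^*)$ tends to zero as $n\to\infty$ and then $\Lambda'\to\infty$.

Insert the two cases in (16), and let $n$, $\Lambda'$ and $\Lambda$ tend to infinity in this order. ∎

Combining these results with (11), (14) and (15) gives the following.

**COROLLARY 4.4.** *We have $(u-T_iu)/(m_ih)=D_i+o(1)$ and $\delta_y^2u\le-a+o(1)$. Where diffusion with rate $c$ is optimal, $\delta_y^2u=-a+o(1)$ and $G(c,V_x)=o(1)$.*

In particular, on a compact subset of $\mathbb S^+\setminus\mathcal R_i$, trade $i$ is nowhere optimal for large $n$.

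## 5. Main convergence result.

We next exclude spurious no-transaction points.

**PROPOSITION 5.1.** *Let $K$ be a compact subset of $\mathbb S^+\cap\operatorname{int}\mathcal R_i$, $i\in\{1,2\}$. For large $n$, trade $i$ is the only optimal action at every grid point of $K$.*

*Proof.* The opposite trade is excluded by Corollary 4.4. Suppose that, along a subsequence, diffusion is optimal at points $z_n\to z_0\in K$. Work in a closed disc about $z_0$ contained in $\mathbb S^+\cap\operatorname{int}\mathcal R_i$. There $s_i$ has a positive lower bound, and
$$d=(u-T_iu)/(m_ih)$$
is nonnegative and tends to zero uniformly. We claim that
$$A^cd(z)\ge s_i(z)-o(1)\quad\text{wherever diffusion with rate $c$ is optimal.} \tag{18}$$

Fix such $z$ and $c$, and put $B=(A^cu+f(c)-\beta u)/\alpha$. By (14) and (15), $(1-T_i)B(z)\ge-O(h^2)$. Let $z'$ be the random result of one trading step from $z$. For grid functions $\varphi$ and $\psi$,
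$$(1-T_i)(\varphi\psi)(z)=\varphi(z)(1-T_i)\psi(z)-\mathbb E\big[(\varphi(z')-\varphi(z))\psi(z')\big].$$
Apply this to each term of $B$, with $\varphi$ its coefficient. Since $T_i$ commutes with difference quotients,
$$\frac{(1-T_i)B(z)}{m_ih}=\frac{A^cd(z)-\beta d(z)}{\alpha}-R,$$
where $R$ is the sum of the expectations divided by $m_ih$.

The coefficient of $\delta_y^2u$ in $B$ is $1$, so no second difference occurs in $R$. The other coefficients are Lipschitz. By section 4, with an error $o(1)$ we may replace $u(z')$ and its first differences by $V(z)$ and its derivatives. The terms in $x^+$ and $x^-$ then combine. Thus, up to $o(1)$, $R$ is the derivative in the direction $v_i$ of
$$\frac{byV_y+(rx-c)V_x+f(c)-\beta V}{\alpha(y)},$$
taken with $V,V_x,V_y$ and $c$ held fixed.

Since $G(c,V_x)=o(1)$, the numerator equals $(b-r)yV_y-\kappa+o(1)$. Since $D_i=0$, its derivative is $(-1)^{i-1}(b-r)V_y$. As $\alpha'/\alpha=2/y$, we obtain $\alpha R=s_i+o(1)$. This proves (18).

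Now fix $\eta>0$ and let $z^*$ maximize $d(z)-\eta|z-z_n|^2$ over the grid points of the disc. The maximum is nonnegative, so $z^*\to z_0$. If $d(z^*)>0$, neither trade is optimal at $z^*$. If $d(z^*)=0$, then $z^*=z_n$. In both cases diffusion is optimal at $z^*$, with some rate $c$. Maximality gives $A^cd(z^*)\le O(\eta)$, which contradicts (18) when $\eta$ is small. ∎

**Second differences.** The *$i$-walk* is the random walk with transition operator $T_i$. Its increments are $O(h)$ and have mean $m_ihv_i$. By Hoeffding's inequality, during $O(1/h)$ steps it stays within any fixed distance of its mean path, except on an event whose probability is exponentially small in $1/h$. The functions that we evaluate along the walk are locally $O(h^{-2})$. We may therefore stop the walk when it strays and neglect this event.

**LEMMA 5.2.** *$\delta_y^2u=V_{yy}+o(1)$ on compact subsets of $\mathbb S^+$.*

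*Proof.* Let $z_n\to z_0\in\mathbb S^+$. If $z_0\in\mathcal R_0$, use Corollary 4.4. Otherwise $z_0$ lies on a face of some $\mathcal R_i$, with endpoint $\bar z$, and $V_{yy}(z_0)=-a(\bar z)$.

Wherever trade $i$ is optimal we have $\delta_y^2u\ge T_i\delta_y^2u$, since $u\ge T_iu$ at the two vertical neighbors. Run the $i$-walk from $z_n$ until trade $i$ is no longer optimal. By Proposition 5.1 and Corollary 4.4, apart from a negligible event this happens in any prescribed neighborhood of $\bar z$, at a point where diffusion is optimal. Optional stopping and Corollary 4.4 give
$$\liminf\delta_y^2u(z_n)\ge-a(\bar z).$$

If $z_0=\bar z$, the reverse bound is in Corollary 4.4. Otherwise, take a small $t>0$ and stop the walk when its mean reaches $\bar z-tv_i$, up to $o(1)$. Until then, trade $i$ is optimal at its position and at the vertical neighbors, so $\delta_y^2u=T_i\delta_y^2u$. Hence $\limsup\delta_y^2u(z_n)\le-a(\bar z-tv_i)$. Let $t\to0$. ∎

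**Zero and short stock positions.** The noise vanishes at $y=0$, and the term $s_1$ in (18) has the wrong sign for $y<0$. Here we compare $u$ with the payoff of buying at once.

**LEMMA 5.3.** *Every $z_0=(x_0,y_0)\in\mathbb S^o$ with $y_0\le0$ has a neighborhood on which $\delta_x^\pm u$, $\delta_y^\pm u$ and $\delta_y^2u$ converge uniformly to $V_x$, $V_y$ and $V_{yy}$. For large $n$, purchase is the only optimal action there.*

*Proof.* Let $w_0=w_1(z_0)$, and choose grid levels $\bar y=\bar y_n$ converging to a number in $(0,g_1(w_0))$. For a small $\epsilon>0$, the segments $I=\{y=\bar y,\ |w_1-w_0|\le3\epsilon\}$ and the parallelograms
$$\Pi=\{|w_1-w_0|\le2\epsilon,\ y_0-1\le y\le\bar y\}$$
lie in a fixed compact subset of $\operatorname{int}\mathcal R_1$. For $y\le\bar y$, let $\tilde u(z)$ be the expected value of $u1_I$ at the point where the $1$-walk from $z$ first reaches level $\bar y$. Then $T_1\tilde u=\tilde u$ below that level.

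By Proposition 5.1, $\tilde u-u$ is exponentially small on the top three grid levels for $|w_1-w_0|\le5\epsilon/2$. By translation invariance, each difference quotient of $\tilde u$ at a lower point is the expectation of the same quotient where the walk first reaches level $\bar y-h$. Since $V$, $\nabla V$ and $V_{yy}$ are constant on faces, $\tilde u$ and its difference quotients converge to $V$ and its derivatives, uniformly on $\Pi\cap\{y<\bar y\}$. Also, $u\ge T_1u$ implies $u\ge\tilde u-O(h^3)$ on $\Pi$.

For an upper bound put
$$\zeta_j=(-1)^j(w_1-w_0)-\epsilon+\frac{\epsilon(\bar y-y)}{2(\bar y-y_0+1)},\qquad j=1,2,$$
$$\chi=(\zeta_1^+)^4+(\zeta_2^+)^4+\big((y_0-\tfrac12-y)^+\big)^4+Lh^3(\bar y-y).$$
A purchase step changes $\zeta_j$ by $O(h)$, with mean at most $-\gamma h$ for some $\gamma>0$. Taylor's formula gives
$$(T_1-1)(\zeta_j^+)^4\le-4\gamma h(\zeta_j^+)^3+O(h^2)(\zeta_j^++h)^2\le O(h^4).$$
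The step never decreases $y$ and increases it by $m_1h$ on average. Hence $T_1\chi<\chi$ for a sufficiently large constant $L$. On $\Pi$, the function $\chi$ is nonnegative and has bounded first and second differences. It is $O(h^3)$ near $z_0$ and is bounded away from zero near the sides and the bottom.

Consider a maximum point of $\Psi=u-\tilde u-\eta\chi$ on the grid in $\Pi$, and suppose that all its neighbors are in $\Pi$.

- If purchase is optimal there, then $(T_1-1)\Psi>0$.
- If sale is optimal, then $(T_2-1)\Psi\ge h(D_2-O(\eta)-o(1))$.
- If diffusion with rate $c$ is optimal, then $A^c\Psi\le0$ gives
$$0\le A^c(\tilde u+\eta\chi)+\omega(f(c)-\beta u)\le\mathcal HV+O(\eta)+o(1).$$

Since $D_2>0$ and $\mathcal HV<0$ on $\operatorname{int}\mathcal R_1$, each case is impossible for small fixed $\eta$ and large $n$. At the top of $\Pi$ we have $\Psi\le0$. Near its other edges $\Psi<0$, because $u-\tilde u\to0$. Thus $u\le\tilde u+\eta\chi$ on $\Pi$.

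We conclude that $u=\tilde u+O(h^3)$ near $z_0$, which proves convergence of the quotients. The strict inequalities $\mathcal HV<0$ and $D_2>0$ then exclude diffusion and sale in (10). ∎

Define the *numerical free boundary* $\Gamma_i^n$ as the set of grid points at which trade $i$ is optimal and which have a nearest neighbor at which it is not. We can now state the main result.

**THEOREM 5.4.** *Assume Conditions 2.1 and 2.2. Let $h_n\to0$, $\ell_n\to\infty$ and $p_n\to\infty$ be such that (13) holds, and let $K\subset\mathbb S^o$ be compact.*

1. *Uniformly on the grid points of $K$,*
$$\delta_x^\pm V_n-V_x\to0,\qquad\delta_y^\pm V_n-V_y\to0,\qquad\delta_y^2V_n-V_{yy}\to0.$$
2. *Let $\epsilon>0$. For large $n$, at every grid point of $K$ at distance at least $\epsilon$ from $\Gamma_1\cup\Gamma_2$, exactly one kind of step is optimal. It is diffusion in $\mathcal R_0$, purchase in $\mathcal R_1$ and sale in $\mathcal R_2$.*
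3. *The sets $\Gamma_i^n$ converge to $\Gamma_i$ in $\mathbb S^o$. That is, every subsequential limit in $\mathbb S^o$ of points of $\Gamma_i^n$ belongs to $\Gamma_i$, and $\operatorname{dist}(z,\Gamma_i^n)\to0$ uniformly for $z\in\Gamma_i\cap K$.*
4. *At the grid points of $K$ where diffusion is optimal, any optimal rates $c_n(z)$ satisfy $G(c_n(z),V_x(z))\to0$ uniformly. If $f$ is strictly concave, then $c_n(z)-(f')^{-1}(V_x(z))\to0$ uniformly at these points.*

*Proof.* Part 1 follows from Lemma 4.1, Proposition 4.3 and Lemmas 5.2 and 5.3, by a finite covering of $K$. Part 2 follows in the same way from Corollary 4.4, Proposition 5.1 and Lemma 5.3.

The last three results also show that every point of $\mathbb S^o\setminus\Gamma_i$ has a neighborhood on which, for large $n$, trade $i$ is optimal either everywhere or nowhere. Such a neighborhood, once shrunk, misses $\Gamma_i^n$. Conversely, a small square centered on $\Gamma_i$ contains open subsets of both $\mathcal R_i$ and $\mathcal R_0$. A grid path in the square between these subsets meets $\Gamma_i^n$ for large $n$. Compactness gives part 3.

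By Lemma 5.3, the points in part 4 eventually lie in a compact subset of $\mathbb S^+$. There the rates are bounded and Corollary 4.4 applies. For strictly concave $f$, the only zero of $G(\cdot,q)$ is $(f')^{-1}(q)$. ∎

## 6. Near optimal policies for the original problem.

Choose any optimal action at each regular state of the $n$th MDP. We turn this table into a control $U_n$ for (1). At each decision, beginning at time zero, read the action at a grid point nearest to the current state.

- If that point is not regular, or if the state is within $(2+\lambda)h$ of $\partial\mathbb S$, liquidate and consume nothing thereafter.
- Otherwise, if the action is trade $i$, move by $hv_i$ and decide again at once.
- Otherwise the action is diffusion with some rate $c$. Consume at that rate, without trading, until the state has moved a distance $h$ or a time $h$ has passed. Then decide again.

Each trade lowers $x+y$ by at least $h\min(\lambda,\mu)$, so only finitely many trades occur at one instant. The waiting periods cannot accumulate, since the coefficients are bounded on the computational domain. Thus $U_n$ is admissible.

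**THEOREM 6.1.** *Under the assumptions of Theorem 5.4, $J(z,U_n)\to V(z)$ for every $z\in\mathbb S^o$.*

*Proof.* Construct all the controls on one system. The set $K=\{V\ge\epsilon,\ x+y\le L\}$ is compact in $\mathbb S^o$ and contains $z$ for small $\epsilon$ and large $L$. Stop at the first decision at which the state is outside $K$ or the time is at least $L$. Denote this time by $\theta$ and this state by $Z_\theta$.

Between trades $X$ has finite variation. By mollification, Itô's formula therefore holds with the regularity of Theorem 2.4. It gives
$$\begin{aligned}&V(z)-\mathbb E\Big[\int_0^\theta e^{-\beta t}f(C)dt+e^{-\beta\theta}V(Z_\theta)\Big]\\&\qquad=\mathbb E\int_0^\theta e^{-\beta t}\big(G(C,V_x(Z))-\mathcal HV(Z)\big)dt+\mathbb E\sum_je^{-\beta t_j}l_j,\end{aligned} \tag{19}$$
where $t_j$ are the times of the trades made before stopping and $l_j$ are the resulting decreases of $V$.

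By parts 2 and 4 of Theorem 5.4, the integrand on the right is uniformly $o(1)$. By part 1 and (11), $D_i=o(1)$ wherever trade $i$ is made, so $l_j=o(h)$ uniformly. Furthermore,
$$d(X+Y)=(rX+bY-C)dt+\sigma YdW-\lambda\,dM-\mu\,dN,$$
which shows that the expected number of trades before stopping is $O(1/h)$. Hence (19) tends to zero.

It remains to bound the terminal term. Outside the event $E=\{X_\theta+Y_\theta>L\text{ or }\theta\ge L\}$ we have $V(Z_\theta)<\epsilon$. The maximal inequality for (4), with $k=1$, shows that $\sup_{t\le T}(X+Y)(t)$ is bounded in probability for each $T$, uniformly over controls. Therefore
$$\nu(E\cap\{t>\theta\})=\beta^{-1}\mathbb E[e^{-\beta\theta}1_E]\to0$$
as $L\to\infty$, uniformly in $n$. Parts 2 and 3 of Lemma 2.3 imply that $\mathbb E[e^{-\beta\theta}V(Z_\theta)1_E]\to0$ in the same sense. Since $f\ge0$, we get $\liminf J(z,U_n)\ge V(z)-\epsilon$. Let $\epsilon\to0$. ∎

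## 7. Regularity of the value function.

This section proves Theorem 2.4 and does not use sections 3–6. By Lemma 2.3, every supergradient $(q_1,q_2)$ of $V$ in $\mathbb S^o$ satisfies $k_2q_1\le q_2\le k_1q_1$. We call a vector *strict* if it satisfies both inequalities strictly. We begin with the usual viscosity property (cf. [18]).

**LEMMA 7.1.** *Let $\psi$ be $C^2$ near $z\in\mathbb S^o$, with $\psi(z)=V(z)$. If $\psi\le V$ near $z$, then $\mathcal H\psi(z)\le0$. If $\psi\ge V$ near $z$ and $\nabla\psi(z)$ is strict, then $\mathcal H\psi(z)\ge0$.*

*Proof.* For the first assertion, apply (5) and Itô's formula with constant consumption and no trading over a vanishing time interval.

If the second fails, there is a closed disc about $z$ on which $\psi\ge V$ and on which $\mathcal H\psi$ and $v_i\cdot\nabla\psi$ are at most $-\epsilon<0$. Run an $F$-optimal control until it leaves the open disc or until time $1$, and call this time $\theta$. If it leaves by a jump, keep only the fraction of the jump that ends on the circle. This does not decrease $V(Z(\theta))$. Equality in (5) and Itô's formula give
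$$V(z)\le\psi(z)-\epsilon\,\mathbb E\int_{[0,\theta]}e^{-\beta t}(dt+dM+dN).$$
The integral is almost surely positive, a contradiction. ∎

**First order conditions.** Fix $z\in\mathbb S^o$ and an $F$-optimal control, and work with the Brownian filtration. We have $C>0$ $\nu$-a.e. Otherwise, since $F'(0+)=\infty$, a small admixture of the control that liquidates and consumes the interest would be an improvement. Hence $Z$ and its left limits remain in $\mathbb S^o$.

Equality in (5) shows that
$$e^{-\beta t}V(Z(t))+\int_0^te^{-\beta s}F(C)ds \tag{20}$$
is a Brownian martingale starting from $V(z)$. In particular, $V(Z(t))$ is continuous. Let
$$\theta_m=m\wedge\inf\{t:V(Z(t))\le1/m\text{ or }X(t)+Y(t)\ge m\}.$$
Then $\theta_m\uparrow\infty$, and $\theta_m>0$ for large $m$. Since $X+Y$ only jumps downward, $Z$ stays in a fixed compact subset of $\mathbb S^o$ on $[0,\theta_m]$.

**LEMMA 7.2.** *The derivative $V_x$ exists and is continuous and positive on $\mathbb S^o$, and $V$ is $C^1$ off the axis $\{y=0\}$. Put $P=V_x(Z)$ and $\rho=xV_x+yV_y$, with the last term zero on the axis. Then $F'(C)=P$ a.e., and*
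$$e^{-(\beta-r)t}P(t),\qquad e^{-\beta t}\rho(Z(t))+\int_0^te^{-\beta s}PC\,ds \tag{21}$$
*are continuous local martingales starting from $V_x(z)$ and $\rho(z)$.*

*Proof.* Let $\theta\le\theta_m$ be a stopping time and let $\gamma\in\mathbb R$. Let $\eta$ be a bounded progressive process that vanishes where $C<c_0$, for some $c_0>0$. Add $\epsilon\gamma$ to the initial cash and $\epsilon\eta$ to consumption. With $\xi=e^{r\theta}(\gamma-\int_0^\theta e^{-rt}\eta\,dt)$, inequality (5) gives, for small $|\epsilon|$,
$$\begin{aligned}V(z+\epsilon\gamma e_1)-V(z)\ge{}&\mathbb E\int_0^\theta e^{-\beta t}\big(F(C+\epsilon\eta)-F(C)\big)dt\\&+\mathbb E\,e^{-\beta\theta}\big(V(Z(\theta)+\epsilon\xi e_1)-V(Z(\theta))\big).\end{aligned} \tag{22}$$

First take $\theta=\theta_m$ and $\gamma>0$. Let $\eta=1_{\{C\ge c_0\}}$ until its discounted integral reaches $\gamma$, and let it vanish afterward. Then $0\le\xi\le\gamma e^{rm}$. Add (22) for $\epsilon$ and $-\epsilon$, divide by $\epsilon\gamma$, and let $\epsilon\downarrow0$. The one-sided $x$-derivatives of $V$ at $z$ then differ by at most $L_m\mathbb P(\xi\ne0)$, where $L_m$ is independent of $c_0$ and $\gamma$. This probability tends to zero with $c_0$ and $\gamma$.

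Thus $V_x$ exists everywhere, and it is continuous by concavity. It is positive because extra cash permits strictly more consumption.

If $V$ is not differentiable at $z$, its superdifferential is a segment $\{V_x\}\times[q',q'']$ with $q'<q''$. The midpoint $q$ of this segment is strict. For every $L>0$, the function
$$z'\mapsto V(z)+q\cdot(z'-z)-L(y'-y)^2$$
lies above $V$ near $z$. For $y\ne0$ this contradicts Lemma 7.1. (This superdifferential argument is also used in [6].) It follows that $V$ is $C^1$ off the axis and that $\rho$ is continuous.

Both sides of (22) vanish at $\epsilon=0$, so their derivatives there agree. The choice $\eta=0$ gives $V_x(z)=\mathbb E[e^{-(\beta-r)\theta}P(\theta)]$ for every $\theta\le\theta_m$. This is the first martingale property. The choice $\gamma=0$ then gives
$$\mathbb E\int_0^\theta e^{-\beta t}(F'(C)-P)\eta\,dt=0,$$
so $F'(C)=P$ a.e. In particular, $C$ is essentially bounded above and away from zero on $[0,\theta_m]$.

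Finally, multiply $z$ and the whole control by $1+\epsilon$ in (5), and differentiate at $\epsilon=0$. This gives the second martingale property. ∎

We may now define $\kappa=\beta V-r\rho-\tilde f(V_x)$, which is continuous on all of $\mathbb S^o$.

**LEMMA 7.3.** *$\kappa>0$.*

*Proof.* Set aside the cash needed to consume at rate $c$ during $[0,t]$, and let $z'$ be the remaining position. Take an $F$-optimal control for $e^{rt}z'$, scale it by $e^{-rt}$, and start it at once. Keep each withdrawal in the bank for time $t$ before consuming it. This shows that
$$V(z)\ge\frac{1-e^{-\beta t}}\beta F(c)+e^{-\beta t}V\Big(e^{rt}z-\frac{c(e^{rt}-1)}re_1\Big).$$
Differentiating at $t=0$ and maximizing over $c$ gives $\kappa\ge0$.

Define $\Xi$ by $\tilde f(P(t))=\tilde f(P(0))-\int_0^tC\,dP+\Xi(t)$, and let $L^q$ denote the local time of $P$ at $q$. By the Itô–Tanaka formula [17, Chapter VI], replacing $-C$ by the left or right derivative of $\tilde f$ at $P$ would give the remainder
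$$\tfrac12\int L^q(t)\,\tilde f''(dq)\qquad\text{or}\qquad\tfrac12\int L^{q-}(t)\,\tilde f''(dq),$$
respectively. Now $-C$ lies between these derivatives, which differ only on a countable set. While $P$ is in that set, $dP=(\beta-r)P\,dt$ has a fixed sign. Hence $d\Xi$ dominates the differential of one of the two remainders, and $\Xi$ is nondecreasing.

Combine (20), (21) and the identity $\tilde f(P)=F(C)-PC$. The $dt$ terms cancel, and we find that
$$e^{-\beta t}\kappa(Z(t))+\int_0^te^{-\beta s}d\Xi(s)$$
is a nonnegative local martingale starting from $\kappa(z)$.

Suppose that $\kappa(z)=0$. Then $\Xi=0$. The measure $\tilde f''$ has full support and local times are right-continuous with left limits in $q$. They therefore vanish for almost every $q$. The occupation formula gives $\langle P\rangle=0$, so $P(t)=P(0)e^{(\beta-r)t}$.

Let $S(t)=\exp((b-\sigma^2/2)t+\sigma W(t))$. Modify the control by buying an extra amount $\epsilon$ of stock at time zero and selling it at $\theta=\theta_m\wedge T$. Letting $\epsilon\downarrow0$ in (5) gives
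$$\mathbb E\big[e^{-\beta\theta}P(\theta)\big(k_2S(\theta)-k_1e^{r\theta}\big)\big]\le0.$$
Thus $k_2\mathbb E[e^{-r\theta}S(\theta)]\le k_1$. Fatou's lemma yields $k_2e^{(b-r)T}\le k_1$ for every $T$, which is false. ∎

**The three regions.** Suppose that $(q_1,q_2)$ is a strict supergradient at $z$. Lemma 7.1, with an affine test function, gives
$$(b-r)yq_2\ge\kappa(z)>0. \tag{23}$$
There are therefore no strict supergradients on the axis. The superdifferential is then a single point there too, so $V\in C^1(\mathbb S^o)$. Also, by (23), the closure of $\mathcal R_0$ in $\mathbb S^o$ is contained in $\mathbb S^+$.

The sets $\mathcal R_1$ and $\mathcal R_2$ are disjoint and relatively closed. If $z\in\mathcal R_i$, the function $t\mapsto V(z-tv_i)$, $t\ge0$, is concave and nondecreasing with zero initial slope. It is therefore constant. A supergradient at $z$ is then a supergradient along the whole half-line, so $\nabla V$ and $\kappa$ are constant there as well.

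Since $V=0$ on $\partial\mathbb S$, each face has an endpoint in $\mathbb S^o$. This endpoint is a limit of points of $\mathcal R_0$, so its height $g_i(w)$ is positive. It follows that $\mathbb S^o\cap\{y\le0\}\subset\mathcal R_1$, and $g_1$ is defined for every $w>0$. Put $g_2(w)=\infty$ when there is no sell face. We now have the representations in part 2 of Theorem 2.4, with $g_1$ upper semicontinuous and $g_2$ lower semicontinuous.

Suppose that a smooth function of $y$ touches $V(x_0,\cdot)$ strictly from one side at $y_0$. After adding $\pm(x-x_0)^2/\epsilon$ and a constant, it touches $V$ from that side at points converging to $(x_0,y_0)$ as $\epsilon\to0$. Lemma 7.1 thus gives, on each vertical line,
$$V_{yy}\le-a\ \text{ in }\mathbb S^+,\qquad V_{yy}=-a\ \text{ in }\mathcal R_0. \tag{24}$$
These hold in the viscosity sense and hence in distributions. The equality is classical because $a$ is continuous.

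We will also use the following consequence of (7). If $V_y$ and $\kappa$ are held fixed, as they are on a face, then
$$v_i\cdot\nabla a=s_i/\alpha. \tag{25}$$

**LEMMA 7.4.** *The functions $g_1$ and $g_2$ are continuous.*

*Proof.* Fix a face of $\mathcal R_i$, lying on $\{w_i=w_0\}$. Call a point of it *inner* if it has positive height and is not the endpoint.

*Step 1.* Let $y_2$ be the height of an inner point. We show that, on each side of $w_0$, there are $w$ arbitrarily close to $w_0$ for which the point of $\{w_i=w\}$ at height $y_2$ belongs to $\mathcal R_i$.

Suppose that this fails for $w>w_0$; the other side is treated in the same way. Let $I$ be the open segment of the face between heights $y_2$ and $g_i(w_0)$. For $z\in I$ and small $t>0$ we have $z+te_2\in\mathcal R_0$. By (24),
$$V(z+te_2)=V(z)+tV_y(z)-\tfrac12a(z)t^2+o(t^2).$$
Concavity gives $a\ge0$ on $I$. The numerator of $a$ is strictly increasing in $y$ along $I$, so in fact $a>0$ there.

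Take distinct $z',z''\in I$ with midpoint $z$. Apply concavity of $V$ to the points $z'+te_2/a(z')$ and $z''+te_2/a(z'')$. The terms of order $1$ and $t$ cancel, and those of order $t^2$ give
$$\frac1{a(z)}\ge\frac12\Big(\frac1{a(z')}+\frac1{a(z'')}\Big).$$
(Inequalities of this type for inverse second derivatives are familiar from [2].) But on $I$,
$$\frac1a=\frac{\sigma^2y^2}{2((b-r)V_y\,y-\kappa)},$$
which is strictly convex in $y$ because $\kappa\ne0$. This is a contradiction.

By semicontinuity, the lemma will follow if $\mathcal R_i$ contains an open vertical segment through every inner point $z_1=(x_1,y_1)$ with $s_i(z_1)\ne0$. Indeed, $s_i$ has at most one zero on the face, so such points approach its endpoint.

*Step 2.* Suppose that $s_i(z_1)>0$. Fix a small $\gamma>0$ and consider
$$\Pi=\{w'\le w_i\le w'',\ |x-x_1|\le\gamma\}.$$
Apply Step 1 at a height between $y_1$ and $g_i(w_0)$. It provides $w'<w_0<w''$, arbitrarily close to $w_0$, such that the sides $w_i=w'$ and $w_i=w''$ of $\Pi$ lie in $\mathcal R_i$. As $w',w''\to w_0$, the number $\epsilon=\max_\Pi D_i$ tends to zero. Meanwhile $s_i$ stays bounded away from zero on $\Pi$, and $\Pi$ avoids the other trading region.

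Suppose that $D_i>0$ somewhere on $\Pi\cap\{x=x_1\}$. Put $\chi=\epsilon(x-x_1)^2/\gamma^2$. Then all maximizers of $D_i-\chi$ on $\Pi$ lie in $\mathcal R_0\cap\operatorname{int}\Pi$. For small $t>0$, a maximizer $z$ of
$$t^{-1}\big(V(z)-V(z+tv_i)\big)-\chi(z)$$
therefore lies in $\operatorname{int}\Pi$, and both $z$ and $z'=z+tv_i$ lie in $\mathcal R_0$. The conditions for a maximum and (24) give
$$V_y(z')=V_y(z),\qquad V_x(z')-V_x(z)=O(\epsilon t),\qquad a(z')\le a(z),$$
with constants independent of $w'$ and $w''$.

Since $D_i=O(\epsilon)$ between $z$ and $z'$ and $\tilde f$ is locally Lipschitz, we get $\kappa(z')-\kappa(z)=O(\epsilon t)$. By (25),
$$0\ge t^{-1}(a(z')-a(z))=s_i(z)/\alpha+O(\epsilon+t).$$
This is impossible for small $\epsilon$ and $t$. Hence $\Pi\cap\{x=x_1\}\subset\mathcal R_i$.

*Step 3.* Suppose that $s_i(z_1)<0$. By (25), there is a small $\gamma>0$ such that $a(z-\gamma v_i)>a(z)$ for all $z$ near $z_1$. Suppose that points of $\mathcal R_0$ accumulate at $z_1$ along the vertical line. Then near $z_1$ there is a vertical segment in $\mathcal R_0$ with an endpoint $z'\in\mathcal R_i$. On this segment, $V(z-\gamma v_i)-V(z)$ is nonnegative, and it is strictly concave by (24). It vanishes together with its derivative at $z'$, which is impossible. ∎

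*Proof of Theorem 2.4.* It remains to treat $V_{yy}$ and part 3. On the open set $\{g_i<\infty\}$, let $\varphi(w)$ be the value of $V$ on the face $w_i=w$, and let $\bar z(w)$ be its endpoint. Then $V\le\varphi(w_i)$, with equality exactly on $\mathcal R_i$. We claim that
$$k_i^2\varphi''(w)=-a(\bar z(w)). \tag{26}$$

If a smooth $\psi$ touches $\varphi$ from below at $w$, then $\psi(w_i)$ touches $V$ from below at every inner point $z$ of the face, by Lemma 7.4. Lemma 7.1 gives
$$k_i^2\psi''(w)\le-a(z), \tag{27}$$
and we may let $z\to\bar z(w)$.

If $\psi$ touches $\varphi$ strictly from above at $w$, maximize $V-\psi(w_i)+\epsilon(-1)^{i-1}y$ over a small closed disc about $\bar z(w)$. As $\epsilon\downarrow0$, limits of maximizers lie on the face. Comparison with $\bar z(w)$ shows that they equal its endpoint. At the maximizers $D_i=\epsilon$, so they lie in $\mathcal R_0$ and satisfy $-a=V_{yy}\le k_i^2\psi''$.

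Thus (26) holds in the viscosity sense. Its right side is continuous, so $\varphi\in C^2$.

Now consider $V_y-k_i\varphi'(w_i)$ on a vertical line through a point of $\Gamma_i$. It is continuous and vanishes on $\mathcal R_i$. On $\mathcal R_0$ its derivative is $-a-k_i^2\varphi''(w_i)$, which tends to zero at that point by (26). The mean value theorem, applied on the components of the line in $\mathcal R_0$, shows that its derivative at the point is zero. Hence $V_{yy}$ exists everywhere, is continuous, and equals $k_i^2\varphi''(w_i)$ on $\mathcal R_i$.

By (26) and (27), $a$ is maximized over the part of a face in $\mathbb S^+$ at the endpoint. Thus $s_i\ge0$ there, by (25). Since $\kappa>0$, formula (7) shows that $s_i$ strictly increases along the face in the direction $-v_i$. At inner points we therefore have $s_i>0$ and $a<a(\bar z)$, so $\mathcal HV=\alpha(a-a(\bar z))<0$. For $y\le0$,
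$$\mathcal HV=\alpha V_{yy}+(b-r)yV_y-\kappa<0.$$
The equation in $\mathcal R_0$ is (24). ∎

## 8. Appendix.

*Proof of Lemma 2.3.* *Part 1.* Take an admissible control and divide time into intervals of length $\tau$. Keep the withdrawals of each interval in the bank and consume them during the next. Let $\bar c$ be their average rate. Splitting the next interval between two suitable rates yields an average of $f$ that is at least $F(\bar c)-\epsilon$. Rounding $\bar c$ down to a fine grid makes this choice measurable. By Jensen's inequality, the resulting utility is at least
$$e^{-2\beta\tau}\,\mathbb E\int_0^\infty e^{-\beta t}F(C)dt-\epsilon/\beta.$$
Thus $f$ and $F$ give the same value. We use $F$ for the rest of the proof.

Given the path of $W$, the state is linear in $(z,C,M,N)$. Replace a control by its conditional expectation given that path. This is finite by (4) with $k=1$. It is adapted to the Brownian filtration because future increments of $W$ are independent of the past. It is admissible since $\mathbb S$ is convex, and its utility is no smaller.

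Brownian controls therefore suffice, and averaging them proves concavity. Liquidating an additional position $z'\in\mathbb S$ proves monotonicity. Liquidating and consuming the interest proves positivity.

*Part 2.* The assertion is trivial where $Z(\theta)\in\partial\mathbb S$. Partition $\mathbb S^o$ into countably many Borel cells, each having points $z^\pm\in\mathbb S^o$ with $V(z^+)-V(z^-)<\epsilon/2$ and with $z-z^-,\ z^+-z\in\mathbb S$ for all $z$ in the cell.

Condition on an $\mathcal F_\theta$-event on which $Z(\theta)$ lies in one cell. The shifted control, together with liquidation of $z^+-Z(\theta)$, is admissible for $z^+$. Since $\epsilon$ is arbitrary, this proves the upper bound. For the continuation, liquidate $Z(\theta)-z^-$ and use an $\epsilon/2$-optimal Brownian control for $z^-$.

*Part 3.* The function $\Psi(z)=\lim_{L\to\infty}V(Lz)/L$ is finite, nonnegative, positively homogeneous and superadditive, and $V\ge\Psi$. We show that $\Psi=0$. By monotonicity it suffices to treat $\gamma=\Psi(e_1)$.

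Multiply an admissible control from $e_1$ by $L$, and keep its withdrawals during $[j,j+1]$ in the bank. Apply part 2, divide by $L$, and let $L\to\infty$. This gives
$$\Psi(Z(j))\ge e^{-\beta}\,\mathbb E\Big[\Psi(Z(j+1))+\gamma\int_j^{j+1}C\,dt\,\Big|\,\mathcal F_j\Big].$$
If $\gamma>0$, summation yields $\int C\,d\nu\le e^\beta$. For each $\epsilon>0$ we have $F(c)\le\epsilon c+\tilde f(\epsilon)$. Hence $V(Le_1)\le\epsilon e^\beta L+\tilde f(\epsilon)/\beta$, and so $\gamma\le\epsilon e^\beta$. Thus $\gamma=0$.

We now follow Kramkov and Schachermayer [12]. The family $\{F(C)\}$ is bounded in $L^1(\nu)$. If it is not uniformly integrable, there are $\epsilon>0$, admissible rates $C_j$ and disjoint sets $E_j$ with $\int_{E_j}F(C_j)d\nu\ge\epsilon$. The rate $C_1+\dots+C_m$ can be financed from $mz$. Hence $V(mz)\ge m\epsilon$, which contradicts $\Psi=0$.

*Part 4.* Take a maximizing sequence of Brownian controls, and let $S$ be as in Lemma 7.3. We use the fact that a sequence of nonnegative random variables has forward convex combinations that converge almost surely, to a finite limit if its convex hull is bounded in probability [9, Lemma A1.1]. The required bounds follow from (4) with $k=1$.

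By a diagonal argument, we may assume that $C_j\to C$ $\nu$-a.e. and that $\int_{[0,t]}S^{-1}dM_j$ and $\int_{[0,t]}S^{-1}dN_j$ converge almost surely for each rational $t$. The right-continuous versions of the limits define $M$ and $N$. At their continuity times, $Y_j\to Y$, and Fatou's lemma gives $\limsup X_j\le X$. The limit control is therefore admissible. It is optimal by the concavity of $F$ and part 3. ∎

## REFERENCES

[1] I. Agostino and T. Mastrolia, *Approximation of singular-stopping control driven by Hawkes processes via rescaled MDPs*, preprint, arXiv:2602.05025, 2026.

[2] O. Alvarez, J.-M. Lasry, and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl., 76 (1997), pp. 265–288.

[3] E. Bayraktar, C. Czichowsky, L. Dolinskyi, and Y. Dolinsky, *A note on utility maximization with proportional transaction costs and stability of optimal portfolios*, arXiv:2107.01568, 2021.

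[4] F. Brezzi and L. A. Caffarelli, *Convergence of the discrete free boundaries for finite element approximations*, RAIRO Anal. Numér., 17 (1983), pp. 385–395.

[5] A. Budhiraja and K. Ross, *Convergent numerical scheme for singular stochastic control with state constraints in a portfolio selection problem*, SIAM J. Control Optim., 45 (2007), pp. 2169–2206.

[6] X. Chen and S. Qian, *Regularity of concave singular control value functions*, preprint, arXiv:2609.23028, 2026.

[7] M. Dai and F. Yi, *Finite-horizon optimal investment with transaction costs: A parabolic double obstacle problem*, J. Differential Equations, 246 (2009), pp. 1445–1469.

[8] M. H. A. Davis and A. R. Norman, *Portfolio selection with transaction costs*, Math. Oper. Res., 15 (1990), pp. 676–713.

[9] F. Delbaen and W. Schachermayer, *A general version of the fundamental theorem of asset pricing*, Math. Ann., 300 (1994), pp. 463–520.

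[10] S. Federico, G. Ferrari, and P. Schuhmann, *A singular stochastic control problem with interconnected dynamics*, arXiv:1909.12045, 2019.

[11] M. Herdegen, D. Hobson, and A. S. L. Tse, *Portfolio optimization under transaction costs with recursive preferences*, arXiv:2402.08387, 2024.

[12] D. Kramkov and W. Schachermayer, *Necessary and sufficient conditions in the problem of optimal investment in incomplete markets*, Ann. Appl. Probab., 13 (2003), pp. 1504–1516.

[13] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed., Springer-Verlag, New York, 2001.

[14] H. J. Kushner and L. F. Martins, *Numerical methods for stochastic singular control problems*, SIAM J. Control Optim., 29 (1991), pp. 1443–1475.

[15] D. Lamberton, *Convergence of the critical price in the approximation of American options*, Math. Finance, 3 (1993), pp. 179–190.

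[16] S. Pradhan and D. Rathia, *On the approximation of optimal control in regime-switching diffusions*, preprint, arXiv:2607.07896, 2026.

[17] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer-Verlag, Berlin, 1999.

[18] S. E. Shreve and H. M. Soner, *Optimal investment and consumption with transaction costs*, Ann. Appl. Probab., 4 (1994), pp. 609–692.

[19] H. M. Soner and S. E. Shreve, *Regularity of the value function for a two-dimensional singular stochastic control problem*, SIAM J. Control Optim., 27 (1989), pp. 876–907.

[20] A. Tourin and T. Zariphopoulou, *Viscosity solutions and numerical schemes for investment/consumption models with transaction costs*, in Numerical Methods in Finance, Cambridge University Press, Cambridge, 1997, pp. 245–269.
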